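# SHARP ITERATION BOUNDS FOR DFP AND A CLASS OF NON-QUASI-NEWTON METHODS WITH GOLDSTEIN LINE SEARCH ON UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The non-quasi-Newton methods of Zhang, Song and Wang, which include DFP, are studied with Goldstein line search on uniformly convex functions with bounded Hessian. No condition is placed on the iterates. If the initial optimality gap is scaled to one and the Hessian is $L$-Lipschitz, accuracy $\epsilon$ is reached within $e^{K(1+L)}+K\log(1/\epsilon)$ iterations. Here $K$ depends only on the dimension, the Hessian bounds, the initial matrix and the constants of the algorithm. When the update parameters are fixed and the upper Goldstein constant exceeds $1/2$, the exponential dependence on $L$ is unavoidable. Both bounds on the number of iterations needed to halve the gap are extended to every concave modulus of continuity of the Hessian.

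## 1. THE ALGORITHMS AND EARLIER RESULTS

Consider the unconstrained problem

$$\min f(x),\qquad x\in R^n,\quad n\ge2. \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Zhang, Song and Wang [1] embedded the DFP method of Davidon [2] and Fletcher and Powell [3] in the following class.

**Algorithms $B(t,\tau)$**

Step 1. Choose $x_1$ and a symmetric positive definite $B_1$. Set $k=1$.

Step 2. Stop if $g_k=0$. Otherwise put $H_k=B_k^{-1}$.

Step 3. Set $x_{k+1}=x_k-\lambda_kH_kg_k$, with $\lambda_k>0$ chosen to satisfy the Goldstein conditions

$$\sigma_1\le\frac{f_k-f_{k+1}}{-g_k^Ts_k}\le\sigma_2,\qquad 0<\sigma_1<\sigma_2<1. \tag{1.2}$$

Step 4. Compute

$$Q_k=t\,s_k^Ty_k+2\tau(f_{k+1}-f_k-g_k^Ts_k), \tag{1.3}$$

$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)+Q_k\frac{y_ky_k^T}{(s_k^Ty_k)^2}. \tag{1.4}$$

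Step 5. Increase $k$ by one and return to Step 2.

Here $0\le t\le T_1$, $0\le\tau\le T_2$ and $t+\tau\ge t_0>0$. We allow $t,\tau$ to vary with $k$ unless stated otherwise. The factor 2 in (1.3) follows formula (2.15) of [1]. DFP is the case $t=1$, $\tau=0$.

For uniformly convex $f$, Powell [4] proved that DFP converges with exact line search. Byrd, Nocedal and Yuan [5] treated inexact line search for the restricted Broyden class with DFP excluded. Yuan [6] and Xu [7] obtained convergence of DFP under assumptions on the generated sequence.

The theorem of [1] is of the last kind. Let $r_k=-g_k^Ts_k/s_k^Ty_k$. It gives $\liminf\|g_k\|=0$ if $g_k^Ty_k=O(g_k^TH_kg_k/r_k)$, or if $g_k^TH_kg_k/r_k$ is eventually decreasing and $\sigma_2$ is small enough.

Liu, Wang, Wen, Yuan and Zhang [8] recently showed that DFP with strong Wolfe steps can fail when the Hessian is Hölder continuous with any exponent below one. They also proved a convergence theorem, with no rate, for $n=2$ and a locally Lipschitz Hessian. The iteration bounds for DFP known to us concern quadratics [9], a neighbourhood of the solution [10], or exact line search [11].

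This paper gives global iteration bounds for the whole class in every dimension. The assumptions of [1] on the iterates are replaced by a modulus of continuity $\omega$ of the Hessian. For uniformly convex $f$ with bounded Hessian and initial gap one, we prove the following.

- If the gap has not been halved at iteration $N$, then $\int_{N^{-1/2}}^1dz/(z+\omega(z))\le K$ (Theorem 1).
- If the Hessian is $L$-Lipschitz, the gap is at most $e^{-k/K}$ for all $k\ge e^{K(1+L)}$ (Theorem 2).
- For fixed $t,\tau$ and $\sigma_2>1/2$, the first bound is sharp up to the value of $K$, so $e^{cL}$ iterations can be needed. For DFP this happens with all step lengths equal to one when $\sigma_1<3/4<\sigma_2$ (Theorem 3).

The constant $K$ depends on $n$, the Hessian bounds, $B_1$ and the constants of the algorithm. We do not estimate that dependence.

## 2. LEMMAS AND THEIR PROOFS

We make three assumptions, of which the first two are those of [1].

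(a) $f\in C^2(R^n)$.

(b) $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $m>0$.

(c) $\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$, where $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

We take $\min f=0$. The notation $X\lesssim Y$ means $X\le KY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants, including those in $O(\cdot)$, may depend on $n,m,M,\sigma_1,\sigma_2,t_0,T_1,T_2,B_1$ and on a number $\delta\in(0,1)$ used below. They do not depend on $\omega$, on $k$, or otherwise on $f$. Put

$$q_k=\frac{Q_k}{s_k^Ty_k},\quad a_k=\frac1{g_k^TH_kg_k},\quad \hat g_k=g_k+r_ky_k,\quad C_k=B_k-a_kg_kg_k^T,$$

$$\vartheta_k=\frac{\|s_k\|^2}{f_k},\qquad \Lambda_k=1+\max_{j\le k}\|B_j\|,\qquad U_k=\Lambda_k+\sum_{j<k}\Lambda_j\vartheta_j .$$

The algorithms are invariant under linear changes of variables. Replacing $f$ by $\varrho^{-2}f(\varrho\,\cdot)$ and $x_k$ by $x_k/\varrho$ will be called *rescaling by $\varrho$*. It leaves $m,M,B_k,\lambda_k,\vartheta_k$ unchanged and replaces $\omega(z)$ by $\omega(\varrho z)$.

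The first two lemmas are standard in substance; compare [1, 4, 5].

### Lemma 1

We have

$$\|s_k\|^2\asymp s_k^Ty_k\asymp-g_k^Ts_k\asymp f_k-f_{k+1},\qquad q_k\asymp r_k\asymp1. \tag{2.1}$$

Moreover $B_k\succ0$, $\Lambda_{k+1}\lesssim\Lambda_k$, $C_k\succeq0$, $C_ks_k=0$, and

$$B_{k+1}=C_k+a_k\hat g_k\hat g_k^T+q_k\frac{y_ky_k^T}{s_k^Ty_k}, \tag{2.2}$$

$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=a_kr_k(\|g_{k+1}\|^2-\|g_k\|^2)+\Big(a_kr_k(r_k-1)+\frac{q_k}{s_k^Ty_k}\Big)\|y_k\|^2. \tag{2.3}$$

**Proof.** Both $s_k^Ty_k$ and $2(f_{k+1}-f_k-g_k^Ts_k)$ lie between $m\|s_k\|^2$ and $M\|s_k\|^2$. With (1.2) and (1.3) this gives (2.1). Then (1.4) gives positive definiteness and the bound on $\Lambda_{k+1}$.

The Cauchy–Schwarz inequality gives $C_k\succeq0$, and $C_kH_kg_k=0$. Substituting $B_k=C_k+a_kg_kg_k^T$ in (1.4) gives (2.2). Taking traces gives (2.3). ∎

### Lemma 2

We have $\lambda_k\lesssim\Lambda_k\vartheta_k$ and

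$$k\lesssim\sum_{j\le k}\lambda_j\lesssim\sum_{j\le k}\Lambda_j\vartheta_j,\qquad k\lesssim U_k\le U_{k+1}\lesssim U_k. \tag{2.4}$$

**Proof.** The first claim follows from $\lambda_k=-a_kg_k^Ts_k$, $a_k\le\|B_k\|/\|g_k\|^2$ and $\|g_k\|^2\asymp f_k$.

Omit the index $k$. The inverse of (1.4) is $H-Hyy^TH/y^THy+ss^T/Q$, and

$$\frac{\|Hy\|^2}{y^THy}\ge\frac{y^THy}{\|y\|^2}\ge\frac{(s^Ty)^2}{\|y\|^2s^TBs}\asymp\frac1\lambda .$$

Summing traces gives $\sum_{j\le k}1/\lambda_j\lesssim k$. The Cauchy–Schwarz inequality then gives $\sum_{j\le k}\lambda_j\gtrsim k$. The rest follows from Lemma 1, which also shows $\vartheta_k\lesssim1$. ∎

We next construct a quantity comparable to $\|B_k\|$ that changes very little in one step.

Let $\phi\in C^\infty(R^n)$ satisfy (b), with $\min\phi=0$ and $\|\nabla^3\phi\|\le\ell$, where $\ell\ge1$. Constants will not depend on $\ell$. Put $\mathcal S=\{\delta/2\le\phi\le2\}$. Call $\psi\in C^1(R^n)$ a *weight* if $|\psi|$, $\|\nabla\psi\|$ and the Lipschitz constant of $\nabla\psi$ are at most one on $\{\phi\le2\}$. Fix a smooth $\chi:R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

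Let $V$ be a subspace with $1\le\dim V\le n-1$. Let $\bar x$ minimize $\phi$ on $x+V$, and let $\kappa>\phi(\bar x)$. Define

$$\bar g=\nabla\phi(\bar x),\qquad\Delta=\kappa-\phi(\bar x),\qquad \bar A=\chi(\ell^2\Delta)\nabla^2\phi(\bar x)+(1-\chi(\ell^2\Delta))I,$$

$$\Pi(\kappa,x+V)=W+\frac{\bar g\bar g^T}{2\Delta},\qquad\text{where}\quad \xi^TW\xi=\min_{v\in V}(\xi+v)^T\bar A(\xi+v). \tag{2.5}$$

The symmetric matrix $\Pi$ is positive semidefinite with kernel $V$. It depends smoothly on $\kappa$ and on the affine subspace $x+V$.

Now let $x\in\mathcal S$, $g=\nabla\phi(x)$, $\mathcal T=g^\perp$ and $B\succeq0$. Subtract from $B$ the largest multiple of $gg^T$ that leaves it positive semidefinite. The kernel $V$ of the remainder is not contained in $\mathcal T$, so $\min_{x+V}\phi<\phi(x)$. If the remainder is nonzero, subtract the largest possible multiple of $\Pi(\phi(x),x+V)$. This enlarges the kernel. Repeating, and inserting zero terms, we get

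$$B=a\,gg^T+\sum_{j=1}^{n-1}\alpha_j\Pi(\phi(x),x+V_j),\qquad a,\alpha_j\ge0, \tag{2.6}$$

with $V_1\supset\dots\supset V_{n-1}$, $\operatorname{codim}V_j=j$ and $V_{n-1}\not\subset\mathcal T$.

Every representation of this form has the same nonzero terms. Indeed, testing on $V_{n-1}$ shows that $a$ is maximal. Testing the successive remainders on $V_{j-1}\setminus V_j$, with $V_0=R^n$, shows the same for each $\alpha_j$. For a weight $\psi$ we may therefore define

$$F_\psi(x,B)=a\psi(x)+\sum_j\alpha_j\frac{\psi(\bar x_j)}{2\Delta_j}.$$

Since $\|\Pi\|\asymp1+\phi(\bar x)/\Delta\asymp1/\Delta$, we have

$$|F_\psi|\le F_1\asymp\|B\|,\qquad F_\psi(x,B+a'gg^T)=F_\psi(x,B)+a'\psi(x)\quad(a'\ge0). \tag{2.7}$$

To study $F_\psi$ at a fixed $x$, choose linear coordinates in which $\nabla^2\phi(x)=I$ and $g$ points along the last axis. This changes norms by bounded factors, and it turns the matrix $I$ in $\bar A$ into a fixed matrix comparable to $I$. A subscript $\mathcal T$ denotes the tangential part of a vector or the tangential block of a matrix. Write

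$$B=\begin{pmatrix}D&b\\b^T&B_{nn}\end{pmatrix},\qquad b=D\beta,\qquad \mathcal Z(B)=\frac{\psi(x)B_{nn}}{\|g\|^2}+\frac{b^T\nabla\psi(x)_{\mathcal T}}{\|g\|}.$$

A subspace $V\not\subset\mathcal T$ has the form $\{(v,v_n):Pv+v_n\eta=0\}$. Here $P$ is an orthogonal projector in $\mathcal T$ and $\eta\in\operatorname{range}P$. For $\kappa=\phi(x)$ put

$$S=\Pi_{\mathcal T}-P,\qquad \nu=\frac{\psi(\bar x)}{2\Delta}-\mathcal Z(\Pi),\qquad \rho=1+\|\eta\|,\qquad w=\min(1,\ell/\rho).$$

Note that $S=PSP$ and $1\le w\rho\le\ell$. In (2.6) we may take $V_{n-1}$ to be spanned by $(-\beta,1)$. Then the projectors $P_j$ are nested, $\operatorname{rank}P_j=j$, $\eta_j=P_j\beta$, and

$$D=\sum_j\alpha_j(P_j+S_j),\qquad F_\psi(x,B)=\mathcal Z(B)+G(D,\beta),\qquad G=\sum_j\alpha_j\nu_j. \tag{2.8}$$

A dot denotes differentiation along a path. For a path $(P,\eta)$, put $\gamma=\|\dot P\|+\|\dot\eta\|/\rho$. We write $X=\mathcal O(Y)$ when both $\|X\|\lesssim Y$ and $\|\dot X\|\lesssim Y\gamma$. Such estimates can be multiplied.

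### Lemma 3

We have

$$\Delta\asymp\rho^{-2},\qquad P+S\succeq cP,\qquad S=\mathcal O(w),\qquad\nu=\mathcal O(w\rho), \tag{2.9}$$

with a constant $c>0$. If $x$ and $V$ are fixed and only $\kappa$ varies, then at $\kappa=\phi(x)$

$$\partial_\kappa\Pi_{\mathcal T}=\theta\eta\eta^T+O(w\rho^2),\qquad|\theta|\lesssim1,\qquad|\partial_\kappa\nu|\lesssim w\rho^3. \tag{2.10}$$

**Proof.** Put $u=(-\eta,1)/\sqrt{1+\|\eta\|^2}$. The orthogonal projector onto $V$ is $\Gamma=(I_{\mathcal T}-P)+uu^T=\mathcal O(1)$. Also $h_0:=\Gamma g=\|g\|u_nu=\mathcal O(1/\rho)$.

Let $h=x-\bar x\in V$. By (b), $\|h\|\asymp\|h_0\|\asymp1/\rho$ and $\Delta\asymp\rho^{-2}$. Define

$$\varphi(h)=\phi(x-h)-\phi(x)+g^Th-\tfrac12\|h\|^2 .$$

Its Hessian has norm $\lesssim w$ on the segment from $0$ to $h$, and $\bar g=g-h-\nabla\varphi(h)$. The condition $\Gamma\bar g=0$ reads $\Gamma(h+\nabla\varphi(h))=h_0$. Differentiating this relation and $\Gamma h=h$ gives

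$$\Gamma\nabla^2\phi(\bar x)\dot h=\dot h_0-\dot\Gamma(h+\nabla\varphi(h)),\qquad(I-\Gamma)\dot h=\dot\Gamma h .$$

Thus $h=\mathcal O(1/\rho)$. It follows that $\nabla\varphi(h)$ and $h-h_0=-\Gamma\nabla\varphi(h)$ are $\mathcal O(w/\rho)$, and that $\varphi(h)=\mathcal O(w/\rho^2)$. Hence

$$2\Delta=\|h_0\|^2-\|h-h_0\|^2-2\varphi(h)=\|g\|^2u_n^2+\mathcal O(w/\rho^2),$$

$$\bar g_{\mathcal T}=\|g\|u_n^2\eta+\mathcal O(w/\rho),\qquad h_n=\mathcal O(w/\rho),\qquad\bar g_n=\|g\|+\mathcal O(w/\rho). \tag{2.11}$$

Next we check that $\bar A=I+\mathcal O(w)$. If $\ell^2\Delta\le1$, then $\bar A=\nabla^2\phi(\bar x)$ and $w\asymp\ell/\rho$. If $1\le\ell^2\Delta\le2$, then $\ell\asymp\rho$ and $w\asymp1$. If $\ell^2\Delta\ge2$, then $\bar A$ is constant and $w\asymp1$. The estimate follows in each case.

The matrix $W$ is a smooth function of $(\bar A,\Gamma)$ and equals $I-\Gamma$ when $\bar A=I$. Therefore $W_{\mathcal T}=P-u_n^2\eta\eta^T+\mathcal O(w)$. By (2.11), $\bar g_{\mathcal T}\bar g_{\mathcal T}^T/(2\Delta)=u_n^2\eta\eta^T+\mathcal O(w)$. Adding gives $S=\mathcal O(w)$.

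Similarly,

$$\mathcal Z(\bar g\bar g^T)=\psi(x)-\nabla\psi(x)^Th+\mathcal O(w/\rho)=\psi(\bar x)+\mathcal O(w/\rho).$$

Consequently

$$\nu=\frac{\psi(\bar x)-\mathcal Z(\bar g\bar g^T)}{2\Delta}-\mathcal Z(W)=\mathcal O(w\rho). \tag{2.12}$$

For the lower bound, let $\xi\in\operatorname{range}P$ and $\xi'=(I-\Gamma)\xi$. Then $\Gamma\xi$ is parallel to $h_0$, and

$$\bar g^T\xi=-(g-\bar g)^T\xi=-h_0^T\Gamma\xi+O(\|\xi'\|/\rho).$$

Hence $\|\xi\|^2\lesssim\|\xi'\|^2+\rho^2(\bar g^T\xi)^2\lesssim\xi^T\Pi\xi$.

Finally, $\bar x$ and $\bar g$ do not depend on $\kappa$. We have $\partial_\kappa\Delta=1$, and the three cases above give $\partial_\kappa\bar A=O(w\rho^2)$. Now (2.10) follows from (2.5), (2.11) and (2.12). ∎

The function $G$ is continuous for $D\succeq0$ and $\beta\in\mathcal T$. To see this, take a convergent sequence of pairs and pass to a subsequence on which all $\alpha_j$ and $P_j$ converge. The limit is again a representation (2.6), so uniqueness applies. The same argument shows that $F_\psi$ is jointly continuous for $B\succ0$, where $V_{n-1}$ is spanned by $B^{-1}g$.

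Fix a subspace $\mathcal E\subset\mathcal T$ of dimension $d$. Consider pairs $(D,\beta)$ with $\operatorname{range}D=\mathcal E$ and $\beta\in\mathcal E$. Call a pair *regular* if $\alpha_1,\dots,\alpha_d>0$. At such a pair each subtraction leading to (2.6) is determined by a simple generalized eigenvalue. So $\alpha_j$ and $P_j$ are smooth nearby, and $G$ is $C^1$.

### Lemma 4

At a regular pair, choose an orthonormal basis $e_1,\dots,e_d$ of $\mathcal E$ with $P_j=\sum_{i\le j}e_ie_i^T$. For every variation within $\mathcal E$ and every $\mu\ge0$,

$$|\dot G|\lesssim\sum_{j=1}^dw_j\Big(\rho_j\|\dot D\|+\|P_j(D+\mu I)\dot\beta\|+\sum_{l>j}\rho_l\|P_j\dot De_l\|\Big). \tag{2.13}$$

**Proof.** Both $\rho_j$ and $w_j\rho_j$ are nondecreasing in $j$. Put

$$X_j=\alpha_j\Big(\|P_j\dot\beta\|+\sum_{l>j}\rho_l\|\dot P_je_l\|\Big),\qquad Y_j=w_j(\rho_j|\dot\alpha_j|+X_j),\qquad J_j=\dot\alpha_jS_j+\alpha_j\dot S_j.$$

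Since $\dot P_j=\sum_{l>j}\big((\dot P_je_l)e_l^T+e_l(\dot P_je_l)^T\big)$, we have $\alpha_j\rho_j\gamma_j\lesssim X_j$. Lemma 3 therefore gives

$$|\dot G|\lesssim\sum_jY_j,\qquad\|J_j\|\lesssim Y_j/\rho_j,\qquad\alpha_j\|\dot S_j\|\lesssim X_j/\rho_j .$$

Let $D_j=\sum_{i\le j}\alpha_i(P_i+S_i)$, so that $D_j\succeq c\alpha_jP_j$. Let $l>j$. Differentiating $D_j=D_jP_j$ gives $\dot D_je_l=D_j\dot P_je_l$, where $\dot P_je_l\in\operatorname{range}P_j$. The same rule holds for each single term $\alpha_i(P_i+S_i)$ with $i<l$. Moreover $P_j\dot P_ie_l$ equals $\dot P_je_l$ for $j<i<l$ and vanishes for $i\ge l$. Thus

$$P_j\dot De_l=\Big(D_j+\sum_{j<i<l}\alpha_iI\Big)\dot P_je_l+\sum_{j<i<l}\alpha_iP_jS_i\dot P_ie_l+\sum_{i\ge l}P_jJ_ie_l .$$

This implies $\rho_l\alpha_j\|\dot P_je_l\|\lesssim\rho_l\|P_j\dot De_l\|+\sum_{i>j}Y_i$.

For the diagonal entries, the same rules give

$$e_j^T\dot De_j=\dot\alpha_j\,e_j^T(P_j+S_j)e_j+\alpha_je_j^T\dot S_je_j+\sum_{i>j}(\dot\alpha_i+e_j^TJ_ie_j).$$

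Hence $w_j\rho_j|\dot\alpha_j|\lesssim w_j\rho_j\|\dot D\|+w_jX_j+\sum_{i>j}Y_i$.

Finally,

$$P_j(D+\mu I)\dot\beta=\Big(D_j+\mu I+\sum_{i>j}\alpha_iI\Big)P_j\dot\beta+\sum_{i>j}\alpha_iP_jS_iP_i\dot\beta .$$

Hence $\alpha_j\|P_j\dot\beta\|\lesssim\|P_j(D+\mu I)\dot\beta\|+\sum_{i>j}Y_i$.

Since $w_j\le1$, these three estimates bound $Y_j$, up to a constant, by the $j$-th term of (2.13) plus $\sum_{i>j}Y_i$. Downward induction on $j$ finishes the proof. ∎

Non-regular pairs do not obstruct the integration of (2.13). Such a pair has $\alpha_j=0$ for some $j<d$, and omitting $\alpha_j$ and $P_j$ removes two parameters. These pairs therefore lie in finitely many smooth images of manifolds whose dimension is two less than that of the set of all pairs.

It follows that the integral curves of a smooth, possibly time-dependent, vector field that meet a non-regular pair start from a null set. Since $G$ is continuous, a continuous bound for $|\dot G|$ that holds at regular pairs may be integrated along every integral curve.

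### Lemma 5

Let $x\in\mathcal S$, $A=\nabla^2\phi(x)$ and $B,B'\succeq0$.

(i) If $s\ne0$, $Bs=0$ and $q\ge0$, then

$$\Big|F_\psi\Big(x,B+q\frac{Ass^TA}{s^TAs}\Big)-F_\psi(x,B)\Big|\lesssim\ell q .$$

(ii) If $\|B\|,\|B'\|\le\Lambda$ and $0<R\le1$, then

$$|F_\psi(x,B')-F_\psi(x,B)|\lesssim\ell\Lambda R^2+\|B'-B\|+\|(B'-B)_{\mathcal T}\|/R .$$

(iii) If $x'\in\mathcal S$, $B(x'-x)=0$ and $\phi$ is monotone on the segment $[x,x']$, then

$$|F_\psi(x',B)-F_\psi(x,B)|\lesssim\ell\|B\|\,|\phi(x')-\phi(x)| .$$

**Proof.** We use the coordinates of (2.8). Since $w_j\rho_j\le\ell$, Lemma 4 gives $|\dot G|\lesssim\ell$ for each of the variations

$$(\dot D,\dot\beta)=(I_{\mathcal E},0),\qquad\big(0,(D+\mu I_{\mathcal E})^{-1}\beta\big),\qquad\Big(\frac{\beta\beta^T}{1+\|\beta\|^2},0\Big), \tag{2.14}$$

where $\mu\ge0$ and the inverse is taken on $\mathcal E$.

The velocity of the path $(D+\mu I,(D+\mu I)^{-1}b)$, $\mu>0$, is a difference of variations of the first two kinds. As $\mu\to0$ this path tends to a pair representing $B$. Therefore

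$$|F_\psi(x,B+\mu A)-F_\psi(x,B)|\lesssim\ell\mu . \tag{2.15}$$

In particular $F_\psi$ is a uniform limit of continuous functions, so it is jointly continuous for all $B\succeq0$.

(i) By continuity we may assume $s\notin\mathcal T$ and $D\succ0$. After scaling, $s=(\beta,-1)$. The new matrix corresponds to

$$D'=D+q\frac{\beta\beta^T}{1+\|\beta\|^2},\qquad\beta'=(I-qD'^{-1})\beta .$$

The third variation in (2.14) gives $G(D',\beta)=G(D,\beta)+O(\ell q)$.

Let $D''$ be the positive part of $D'-2qI$, and let $\mathcal E$ be its range. Follow the positive part of $D'-\theta I$ for $0\le\theta\le2q$, using the first variation on each of its successive ranges. This shows that $G(D',v)=G(D'',v)+O(\ell q)$ for every $v$.

The value $G(D'',v)$ depends only on the projection of $v$ onto $\mathcal E$. Let $\beta_\theta$ be the projection of $(I-\theta D'^{-1})\beta$, for $0\le\theta\le q$. Then $\dot\beta_\theta=-(D''+(2q-\theta)I_{\mathcal E})^{-1}\beta_\theta$. The second variation gives $G(D'',\beta')=G(D'',\beta)+O(\ell q)$. The term $\mathcal Z$ changes by $O(q)$, so (i) follows.

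(ii) By (2.15) we may add $\Lambda R^2A$ to both matrices. On the segment between them we then have $D\succeq\Lambda R^2I$ and $\beta^TD\beta\le B_{nn}\lesssim\Lambda$. Thus $\|\beta\|\lesssim1/R$. Lemma 4 with $\mu=0$ gives $|\dot G|\lesssim(1+\|\beta\|)\|\dot D\|+\|\dot b\|$. Integration proves (ii).

(iii) By continuity we may assume that $\ker B$ is spanned by $x'-x$, and that the segment avoids the minimizer of $\phi$ on its line. Then $a=0$ in (2.6). Every $x+V_j$ contains the line, so along the segment $F_\psi$ is a function $\Phi(\kappa,B)$ of the level $\kappa$ and of $B$ only.

The non-regular pairs $(\kappa,B)$ again have codimension two. It suffices to prove $|\partial_\kappa\Phi|\lesssim\ell\|B\|$ at regular ones.

Use the coordinates at the point of the segment with level $\kappa$. Hold $\alpha_i$ and $V_i$ fixed, and differentiate the identity

$$\Phi\Big(\kappa,\sum_i\alpha_i\Pi(\kappa,x+V_i)\Big)=\sum_i\alpha_i\frac{\psi(\bar x_i)}{2\Delta_i}.$$

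By (2.8) this gives $\partial_\kappa\Phi=\sum_i\alpha_i(\partial_\kappa\nu_i-\dot G_i)$. Here $\dot G_i$ is the derivative of $G$ for $\dot D=\partial_\kappa(\Pi_i)_{\mathcal T}$ and $\dot\beta=0$.

This $\dot D$ annihilates $e_l$ for $l>i$. By (2.10), $\|\dot D\|\lesssim\rho_i^2$, and $\|P_j\dot D\|\lesssim\rho_j\rho_i+w_i\rho_i^2$ for $j<i$. Lemma 4 now gives $|\dot G_i|\lesssim\ell\rho_i^2$, and (2.10) gives the same bound for $\partial_\kappa\nu_i$. Finally, $\sum_i\alpha_i\rho_i^2\lesssim\|B\|$ by (2.7) and (2.9). ∎

We apply this construction to a smoothing of $f$. Put $\Omega(z)=z+\min(\omega(z),M)$. This is a concave modulus for $\nabla^2f$. Let $\phi$ be the convolution of $f$ with an even smooth probability kernel scaled to radius $\varepsilon$, minus the minimum of that convolution. Then $\phi$ satisfies (b), and

$$|\phi-f|\le M\varepsilon^2,\qquad\|\nabla\phi-\nabla f\|\le\varepsilon\Omega(\varepsilon),\qquad\|\nabla^2\phi-\nabla^2f\|\le\Omega(\varepsilon).$$

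We may take $\ell=K\Omega(\varepsilon)/\varepsilon$, with $K\ge1$ depending only on $n$. We require $\varepsilon\le1$ and $M\varepsilon^2\le\delta/4$.

### Lemma 6

If $\delta\le f_{k+1}\le f_k\le1$ and $\Lambda_k\le\varepsilon^{-2}$, then for every weight $\psi$,

$$\big|F_\psi(x_{k+1},B_{k+1})-F_\psi(x_k,B_k)-a_kr_k(\psi(x_{k+1})-\psi(x_k))\big|\lesssim\ell(1+\Lambda_k\vartheta_k). \tag{2.16}$$

**Proof.** Put $R=\|s_k\|+\Lambda_k^{-1/2}$. Then $\varepsilon\le R\lesssim1$, so $\Omega(R)\lesssim\min(1,\ell R)$. Also $a_k\lesssim\Lambda_k$, and the right side of (2.16) is comparable to $\ell\Lambda_kR^2$.

If $R$ exceeds a fixed positive constant, (2.7) proves the claim. So assume that $R$ is small, and write $\approx$ for equality up to $O(\ell\Lambda_kR^2)$.

Let $\hat x$ minimize $\phi$ on the line through $x_k$ and $x_{k+1}$. Put $p=\nabla\phi(\hat x)$ and $A=\nabla^2\phi(x_{k+1})$. By (2.1), the slope of $\phi$ along this line at $x_k$ is $O(R)$. Hence $\|\hat x-x_k\|\lesssim R$, and the values of $\phi$ at $x_k,\hat x,x_{k+1}$ differ by $O(R^2)$. All three points lie in $\mathcal S$.

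We have $y_k=A_ks_k$, where $A_k$ is the mean of $\nabla^2f$ over the step, and $\|A_k-A\|\lesssim\ell R$. Thus $\nabla\phi(x_k+r_ks_k)=\hat g_k+O(\ell R^2)$. Since $s_k^T\hat g_k=0$, it follows that

$$\hat x=x_k+r_ks_k+O(\ell R^2),\qquad p=\hat g_k+O(\ell R^2). \tag{2.17}$$

Suppose that $v$ and $v'$ both equal $\nabla\phi(x)+O(R)$, and that $\|v-v'\|\lesssim\ell R^2$. Then $vv^T-v'v'^T$ is $O(\ell R^2)$, and its tangential block at $x$ is $O(\ell R^3)$. By Lemma 5(ii), replacing a term $a_kvv^T$ by $a_kv'v'^T$ changes $F_\psi(x,\cdot)$ by $O(\ell\Lambda_kR^2)$.

Apply this at $x_k$ to $g_k$ and $\nabla\phi(x_k)$. Then use (2.7), and use Lemma 5(iii) twice, noting that $C_ks_k=0$ and $p^Ts_k=0$:

$$\begin{aligned}F_\psi(x_k,B_k)-a_k\psi(x_k)&\approx F_\psi(x_k,C_k)\approx F_\psi(\hat x,C_k)\\&=F_\psi(\hat x,C_k+a_kpp^T)-a_k\psi(\hat x)\\&\approx F_\psi(x_{k+1},C_k+a_kpp^T)-a_k\psi(\hat x).\end{aligned}$$

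By Lemma 5(i), adding $q_kAs_ks_k^TA/s_k^TAs_k$ to the last matrix changes $F_\psi$ by $O(\ell)$. The added term differs from $q_ky_ky_k^T/s_k^Ty_k$ by $O(\ell R)$, so exchanging the two costs $O(\ell)$ by Lemma 5(ii). We may also replace $p$ by $\hat g_k$, by (2.17) and the preceding paragraph.

In view of (2.2), we obtain

$$F_\psi(x_{k+1},B_{k+1})-F_\psi(x_k,B_k)\approx a_k(\psi(\hat x)-\psi(x_k)).$$

By (2.17), $\psi(\hat x)-\psi(x_k)=r_k(\psi(x_{k+1})-\psi(x_k))+O(\ell R^2)$. This proves (2.16). ∎

### Lemma 7

Let $k'\le k$, $\delta\le f_k\le f_{k'}\le1$ and $\Lambda_k\le\varepsilon^{-2}$. Then

$$U_k\lesssim\ell\,U_{k'}\exp\Big(K\ell\sum_{k'\le j<k}\vartheta_j\Big), \tag{2.18}$$

and for every weight $\psi$,

$$\Big|\sum_{k'\le j<k}a_jr_j(\psi(x_{j+1})-\psi(x_j))\Big|\lesssim\ell(\Lambda_k+k). \tag{2.19}$$

**Proof.** Let $k'\le i\le k$ and $\Sigma_i=\sum_{k'\le j<i}\Lambda_j\vartheta_j$. Summing (2.16) with $\psi=1$ and using (2.7) gives $\Lambda_i\lesssim\Lambda_{k'}+\ell(i-1+\Sigma_i)$. By (2.4), $i-1\lesssim U_{k'}+\Sigma_i$. Therefore

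$$U_i\lesssim\ell U_{k'}+\ell\sum_{k'\le j<i}U_j\vartheta_j,$$

and the discrete Gronwall inequality gives (2.18).

For (2.19), sum (2.16) and use (2.7), noting that $\sum_{k'\le j<k}\vartheta_j\lesssim1$ by (2.1). ∎

The last lemma serves the lower bound. The idea of moving around a level curve of $\|x\|^2/2$ while altering the lengths of selected gradients is due to [8]. We use a different cycle, which restores the form of $B_k$ exactly and allows unit steps.

Fix $t,\tau$ and put $q=t+\tau$. Given $u_1>0$, call $(x,B)$ in the plane a *state of size $h$* if

$$x=\varrho(u_1he_1+e_2),\qquad B=q(e_1e_1^T+h^{-2}e_2e_2^T) \tag{2.20}$$

for some $\varrho>0$ and some positively oriented orthonormal basis $e_1,e_2$.

### Lemma 8

Let $\sigma_2>1/2$. There are $u_1,h_*,K_*>0$ such that, whenever $K_*h^2\le\zeta\le h\le h_*$, four steps can be made from any state of size $h$ with the following properties.

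(i) At the five points visited, the function value used is $\|x\|^2/2$ and the gradient used is $x$. The one exception is the gradient at the second point, which is $x+O(\zeta\|x\|)$.

(ii) Each step satisfies (1.2), turns $x$ counterclockwise by an angle $\asymp h$, and lowers $\log\|x\|$ by an amount $\asymp h^2$.

(iii) The result is a state of size $h'$, with $h-h'\asymp h\zeta$.

If $q=1$ and $\sigma_1<3/4<\sigma_2$, all four step lengths can be taken equal to one. All constants here depend only on $t,\tau,\sigma_1,\sigma_2$.

**Proof.** Take $\varrho=1$. Write $x=h\xi_1e_1+(1+h^2\xi_2)e_2$ and divide the objective by $h^2$. Up to an additive constant it becomes $\xi_1^2/2+\xi_2+h^2\xi_2^2/2$. The state becomes $\xi=(u_1,0)$, $B=qI$. At the second point we multiply the gradient by $1+\zeta$.

*The limit $h=\zeta=0$.* Write $B=q(vv^T+\operatorname{diag}(D,0))$ with $v=(\pi,1)^T$, and write $g=(\pi+u,1)^T$. Here $\pi,u,D$ are scalars, initially $0,u_1,1$. Let $\mathsf s,\mathsf y$ be the first components of $s,y$. The second component of $y$ is zero. Substitution in Steps 3 and 4 shows that this form is preserved, with

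$$\mathsf s=-\frac{\lambda u}{qD},\qquad\pi_+=\pi-\frac Du,\qquad D_+=\frac Q{q\mathsf s^2},\qquad u_+=u+\mathsf y+\frac Du. \tag{2.21}$$

With unperturbed gradients, $\mathsf y=\mathsf s$ and $D=1$. Put $E=1+u^2-uu_+$. A step from $u$ to $u_+$ then has

$$\lambda=\frac{qE}{u^2},\qquad ar=\frac qE,\qquad\frac{f-f_+}{-g^Ts}=\frac12\Big(1+\frac{uu_+}{1+u^2}\Big). \tag{2.22}$$

For $u_+=u>0$, the last expression takes every value in $(1/2,1)$. So we can choose $u_1<u_2$, close together, such that the steps $u_1\to u_2\to u_1\to u_2\to u_1$ have $E>0$ and satisfy (1.2) strictly. By (2.22), the value of $ar$ is larger in the first step than in the second.

If $q=1$ and $\sigma_1<3/4<\sigma_2$, take $u_1$ slightly below one and $u_2=1/u_1$. Then all four step lengths equal one.

*Closing the cycle.* Keep these step lengths for small $h$ and $\zeta$. In the original coordinates the fourth step has $y=s$ and $Q=q\|s\|^2$. The final pair therefore has the form (2.20), with $e_1=-s/\|s\|$ and with some $h',u'>0$ in place of $h,u_1$. If $g,H$ denote the final gradient and inverse matrix, then

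$$u'^2=\frac X{q\,g^THg-X},\qquad X=\frac{(s^Tg)^2}{s^Ty}.$$

This formula is unchanged by our scaling. Hence $u'$ is a smooth function of $(h^2,\zeta)$ near zero, and at zero it is the final $u$ of (2.21).

We restore $u'=u_1$ by means of a parameter $\theta$. In the general case we add $\theta$ to the fourth step length. Then $\partial_\theta u'\ne0$ by (2.21).

In the unit-step case we instead add $(\theta,0)^T$ to the scaled gradient at the second point. Let dots denote derivatives in $\theta$ at $h=\zeta=\theta=0$. By (2.21),

$$\dot u_+=-\dot u/u^2+(u+1/u)\dot D+\dot{\mathsf y}-\dot{\mathsf s}.$$

In the four steps, $\dot{\mathsf y}-\dot{\mathsf s}$ equals $1,-1,0,0$. By (1.3), $\dot D$ at their starting points equals $0,\,-t/u_1,\,(t+2\tau)u_1,\,0$. The successive values of $\dot u_+$ thus have signs $+,-,+,-$. Again $\partial_\theta u'\ne0$.

In both cases the implicit function theorem gives $\theta=O(\zeta+h^2)$ with $u'=u_1$. This proves (i), and (ii) follows by continuity from the limit.

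*The change of size.* Use the algebraic identity (2.3) in the original coordinates. We have $\|y\|\lesssim h$, $s^Ty\asymp h^2$ and $a\asymp h^{-2}$. Also $\|g\|^2=1+O(h^2)$, except at the second point, where $\|g\|^2=(1+\zeta)^2+O(h^2)$. Hence

$$q(h'^{-2}-h^{-2})=(a_1r_1-a_2r_2)(2\zeta+\zeta^2)+O(1).$$

By (2.22), $h^2(a_1r_1-a_2r_2)$ tends to a positive limit. For large $K_*$ the right side is therefore $\asymp\zeta h^{-2}$, which proves (iii). ∎

## 3. GLOBAL CONVERGENCE RESULTS AND THEIR SHARPNESS

In this section we rescale so that $f_1=1$. Thus $f_k$ is the relative optimality gap. A Lipschitz constant $L_0$ of the original Hessian becomes $L=L_0\sqrt{f(x_1)-\min f}$. If the algorithm stops, it has found the minimizer, and the statements refer to the iterates produced. Define

$$I_\omega(N)=\int_{N^{-1/2}}^1\frac{dz}{z+\omega(z)}.$$

**Theorem 1.** Assume (a), (b), (c), and let $0<\delta<1$. There is a constant $K$, depending only on $\delta,n,m,M,\sigma_1,\sigma_2,t_0,T_1,T_2,B_1$, such that every run of Algorithms $B(t,\tau)$ satisfies

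$$f_N\ge\delta\quad\Longrightarrow\quad I_\omega(N)\le K. \tag{3.1}$$

In particular, if $I_\omega(N)\to\infty$, the iterates converge to the minimizer, uniformly over all such functions and runs.

**Proof.** Let $f_N\ge\delta$. Put $\varepsilon_i=\exp(-4^i)$, and let $\ell_i$ be the value of $\ell$ for $\varepsilon=\varepsilon_i$. Then $\ell_i\lesssim\varepsilon_i^{-1}$. Fix a sufficiently large constant $i_0$. For $i\ge i_0$, let $k_i$ be the largest $k\le N$ with $U_k\le\varepsilon_i^{-2}$. Let $p$ be the least $i>i_0$ with $k_i=N$.

Let $i_0<i<p$. By (2.4), $U_{k_i}\gtrsim\varepsilon_i^{-2}$. Also $U_{k_{i-1}}\le\varepsilon_i^{-1/2}$. Hence (2.18) gives

$$\varepsilon_i^{-1/2}\lesssim\exp\Big(K\ell_i\sum_{k_{i-1}\le k<k_i}\vartheta_k\Big).$$

Take logarithms. Since $i_0$ is large and $z/\Omega(z)$ is nondecreasing,

$$\sum_{k_{i-1}\le k<k_i}\vartheta_k\gtrsim4^i\frac{\varepsilon_i}{\Omega(\varepsilon_i)}\ge\frac13\int_{\varepsilon_{i+1}}^{\varepsilon_i}\frac{dz}{\Omega(z)}.$$

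By (2.1), $\sum_{k<N}\vartheta_k\lesssim1$. So the integral of $1/\Omega$ from $\varepsilon_p$ to $\varepsilon_{i_0+1}$ is bounded by a constant.

By (2.4), $N\lesssim U_N\le\varepsilon_p^{-2}$. Since $z\le\Omega(z)\le z+\omega(z)$, the remaining parts of $I_\omega(N)$ are also bounded by a constant. This proves (3.1). ∎

**Theorem 2.** Assume (a), (b), and (c) with $\omega(z)=Lz$. There is a constant $K$, depending only on $n,m,M,\sigma_1,\sigma_2,t_0,T_1,T_2,B_1$, such that every run of Algorithms $B(t,\tau)$ satisfies $\|B_k\|\le e^{K(1+L)}$ for all $k$, and

$$f_k\le e^{-k/K}\qquad\text{for all }k\ge e^{K(1+L)}. \tag{3.2}$$

Thus, for $0<\epsilon<1$, we have $f_k\le\epsilon$ as soon as $k\ge e^{K(1+L)}+K\log(1/\epsilon)$.

**Proof.** After an affine change of variables, which alters the data by bounded factors, the minimizer is $0$ and $\nabla^2f(0)=I$. For $i\ge0$ put

$$\mathcal I_i=\{k:4^{-i-1}<f_k\le4^{-i}\},\qquad L_i=2^{-i}L .$$

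By (2.1), $\sum_{k\in\mathcal I_i}\vartheta_k\lesssim1$. After rescaling by $2^{-i}$, Lemma 7 applies within $\mathcal I_i$ with $\delta=1/4$. There $\ell\lesssim1+L_i$, however small $\varepsilon$ is chosen.

*The initial phase.* Let $\theta\in(0,1)$ be a constant to be fixed below. Let $i_0$ be the least $i\ge0$ with $L_i\le\theta$. Let $k_0$ be the first index with $f_{k_0}\le4^{-i_0}$, which exists by Theorem 1.

By (2.18) and (2.4), passing through $\mathcal I_i$ multiplies $U_k$ by at most $e^{K(1+L_i)}$. Since $\sum_{i<i_0}(1+L_i)\le i_0+2L$, we get

$$U_{k_0}\le e^{K(1+L)}, \tag{3.3}$$

where this $K$ also depends on $\theta$.

*The matrices remain bounded.* Choose a constant $\bar q\ge\sup q_k$. Let $\Theta(B)$ be the trace of the positive part of $B-\bar qI$. Put $\psi=\|\nabla f\|^2-2f$ and $\psi_j=\psi(x_j)$.

Consider a step $j\in\mathcal I_i$. Its mean Hessian $A_j$ satisfies $A_j=I+O(L_i)$. Let $\tilde B$ and $\tilde B_+$ be $B_j$ and $B_{j+1}$ multiplied on both sides by $A_j^{-1/2}$. Let $u$ be the unit vector along $A_j^{1/2}s_j$. Then (1.4) becomes

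$$\tilde B_+=(I-uu^T)\tilde B(I-uu^T)+q_juu^T. \tag{3.4}$$

Thus $\operatorname{tr}\tilde B_+-\operatorname{tr}\tilde B=q_j-\lambda_jr_j$. By interlacing of eigenvalues, $\Theta(\tilde B_+)\le\Theta(\tilde B)$.

Now let $i\ge i_0$. We have $a_jr_js_j^Ty_j=\lambda_j$ and

$$\|y_j\|^2=(1+O(L_i))s_j^Ty_j,\qquad2(f_{j+1}-f_j)=(1-2r_j+O(L_i))s_j^Ty_j .$$

So (2.3) gives

$$\operatorname{tr}B_{j+1}-\operatorname{tr}B_j=a_jr_j(\psi_{j+1}-\psi_j)+q_j-\lambda_jr_j+O(L_i(1+\lambda_j)).$$

The quantity $\operatorname{tr}B-\Theta(B)$ is the sum of the eigenvalues of $B$, each capped at $\bar q$. Passing to $\tilde B$ multiplies each eigenvalue by $1+O(L_i)$, so it changes this sum by $O(L_i)$. The same holds for $\tilde B_+$. Combining these facts,

$$\Theta(B_{j+1})-\Theta(B_j)\le a_jr_j(\psi_{j+1}-\psi_j)+O(L_i(1+\lambda_j)). \tag{3.5}$$

We have $\psi(0)=0$ and $\nabla\psi=2(\nabla^2f-I)\nabla f$. After rescaling by $2^{-i}$, the function $\psi$ is therefore $O(L_i)$ times a weight. The products $a_jr_j(\psi_{j+1}-\psi_j)$ are unchanged by rescaling.

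Fix $k>k_0$. Let $j_i$ be the largest index below $k$ in $\mathcal I_i$, when there is one. Sum (3.5) over $j\in\mathcal I_i$ with $j\le j_i$. For $j<j_i$ use (2.19). For $j=j_i$ use the direct bound $a_jr_j|\psi_{j+1}-\psi_j|\lesssim L_i\Lambda_k$. By Lemma 2, the sum is at most $KL_i(\Lambda_k+j_i)$, and

$$j_i\lesssim U_{k_0}+(i-i_0+1)\Lambda_k .$$

Since $\sum_{i\ge i_0}(i-i_0+1)L_i\le4\theta$, we obtain

$$\Theta(B_k)\le\Theta(B_{k_0})+K\theta(U_{k_0}+\Lambda_k),$$

with $K$ independent of $\theta$. The right side is nondecreasing in $k$, and $\|B\|\le\bar q+\Theta(B)$. Choosing $K\theta\le1/2$ gives $\Lambda_k\lesssim U_{k_0}$. By (3.3), all $\Lambda_k$ are bounded by a number $\Lambda=e^{K(1+L)}$.

*The rate.* By (2.4), every $k\in\mathcal I_i$ satisfies $k\lesssim(i+1)\Lambda$. Hence

$$\sum_k\|A_k-I\|\lesssim\sum_iL_i(i+1)\Lambda\lesssim L\Lambda .$$

As in the local theory of [12], we use the Frobenius norm. By (3.4),

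$$\|\tilde B_+\|_F^2\le\|\tilde B\|_F^2-\|\tilde Bu\|^2+q_j^2,\qquad\|\tilde Bu\|^2\asymp\frac{\lambda_j^2\|g_j\|^2}{\|s_j\|^2}\asymp\frac{\lambda_j^2}{\vartheta_j}.$$

Removing the tildes changes the squared Frobenius norms by $O(\Lambda^2\|A_j-I\|)$. Summation gives $\sum_{j\le k}\lambda_j^2/\vartheta_j\lesssim k+(1+L)\Lambda^3$.

For $k\ge(1+L)\Lambda^3$, Lemma 2 and the Cauchy–Schwarz inequality now give

$$k^2\lesssim\Big(\sum_{j\le k}\lambda_j\Big)^2\lesssim k\sum_{j\le k}\vartheta_j .$$

By (2.1), $f_{j+1}\le f_je^{-c\vartheta_j}$ with a constant $c>0$. This proves (3.2) after enlarging $K$. ∎

**Theorem 3.** Let $t,\tau$ be independent of $k$, and let $\sigma_2>1/2$. There are $c>0$, $x_1$ and $B_1\succ0$, depending only on $n,t,\tau,\sigma_1,\sigma_2$, with the following property. Let $\omega$ be as in (c), let $N\ge4$, and suppose that

$$I_\omega(N)\le c. \tag{3.6}$$

Then there is $f\in C^\infty(R^n)$ satisfying (b) with $m=1/2$, $M=2$, and satisfying (c), with $\min f=0$ and $f_1=1$, on which a run of Algorithms $B(t,\tau)$ has $f_N\ge1/2$.

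If $t+\tau=1$ and $\sigma_1<3/4<\sigma_2$, all step lengths leading to $x_N$ can be taken equal to one.

**Proof.** We choose small constants $c_0$, $h_1$ and $c$, in that order. The implied constants below do not depend on these three.

The iterates will lie in a coordinate plane. Take $(x_1,B_1)$ to be a state of size $h_1$ in that plane, with $\|x_1\|^2=2$, and let $B_1=I$ on the orthogonal complement. Put $\bar\omega=\min(\omega,1)$.

By (3.6) and $N\ge4$, we have $\omega(1)\ge1/(2c)-1$. Concavity gives $\bar\omega(z)/z\ge\min(\omega(1),1/h_1)$ for $0<z\le h_1$. We may therefore apply Lemma 8 for $N$ successive cycles, using

$$\zeta_j=c_0h_j\bar\omega(h_j)$$

in the cycle of size $h_j$. The sizes decrease, and

$$h_j-h_{j+1}\asymp c_0h_j^2\bar\omega(h_j). \tag{3.7}$$

*The total decrease is small.* The cycles with $h_{j+1}<h_1N^{-1/2}$ contribute $O(h_1^2)$ to $\sum h_j^2$. For the other cycles we use (3.7). On $[0,1]$ we have $\omega(h_1z)\ge h_1\omega(z)$ and $\omega(z)\ge z$. Hence

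$$\sum_{j\le N}h_j^2\lesssim h_1^2+\frac1{c_0}\int_{h_1N^{-1/2}}^{h_1}\Big(1+\frac1{\omega(z)}\Big)dz\le h_1^2+\frac{h_1+2c}{c_0}.$$

For small $h_1$ and $c$, Lemma 8(ii) shows that all iterates satisfy $1\le\|x\|^2\le2$.

*The iterates are separated.* This step and the next follow the scheme of [8]. Consider an iterate from which a step of cycle $j$ starts, and a later iterate, belonging to cycle $i\ge j$. The final point is counted in cycle $N+1$. There are three cases.

- The total turn between the two iterates is at most one. Then their angular distance is $\gtrsim h_j$.
- The turn exceeds one and $h_i\ge h_j/2$. Then the radius has dropped by $\gtrsim h_j$, by Lemma 8(ii).
- We have $h_i<h_j/2$. Then by (3.7) the radius has dropped by $\gtrsim\sum_{j\le l<i}h_l^2\gtrsim h_j-h_i\ge h_j/2$.

So the two iterates are at least $c_1h_j$ apart, for a constant $c_1\in(0,1)$.

*The data come from a function.* Let $p_j$ be the second point of cycle $j$, and let $p_j+d_j$ be the gradient prescribed there. Thus $\|d_j\|\lesssim\zeta_j$. Define

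$$f(x)=\frac12\|x\|^2+\sum_{j\le N}\chi\Big(\frac{18\|x-p_j\|^2}{c_1^2h_j^2}\Big)\,d_j^T(x-p_j).$$

The added terms have disjoint supports. The $j$-th support contains neither the origin nor any iterate other than $p_j$. So $f$ has all the prescribed values and gradients, and $f(0)=0$, $\nabla f(0)=0$.

The second and third derivatives of the $j$-th term are $O(c_0\bar\omega(h_j))$ and $O(c_0\bar\omega(h_j)/h_j)$. Over a distance $z$, its Hessian thus changes by at most

$$Kc_0\bar\omega(h_j)\min(1,z/h_j)\le Kc_0\bar\omega(z).$$

At most two terms contribute at any pair of points. For small $c_0$, conditions (b) and (c) follow. The constructed sequence is therefore a run on $f$, and $f_N\ge1/2$. ∎

For $\omega(z)=Lz$ we have $I_\omega(N)=\log N/(2+2L)$. Theorem 3 then gives runs that have not halved the gap after $\lfloor e^{2c(1+L)}\rfloor-1$ steps, for all large $L$, although $M/m=4$ and $B_1$ is fixed. Under the assumptions of that theorem, the worst-case number of iterations needed to halve the gap is thus $e^{\Theta(L)}$. For DFP with $\sigma_1<3/4<\sigma_2$, the lower bound applies to every Goldstein line search that tries the unit step first and keeps it when it is acceptable.

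The proofs of Theorems 1 and 2 use the line search only through (2.1). These two theorems therefore hold for the Wolfe conditions as well.
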